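# SHORT PROOFS FOR FUNCTIONAL DIMENSION REDUCTION BY WEAK CONDITIONAL MOMENTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Li and Song that weak conditional moments yield unbiased functional dimension reduction. One argument covers all three of their methods. As in their work, it assumes that the weak moments exist and that the linearity condition holds; the two second-order methods also need a fourth moment and the constant variance condition. We then derive the convergence rates of the weak inverse regression estimator from one operator identity and one scalar inequality. The rates are proved under a weaker smoothness condition than the original one, for tuning constants that tend to zero more slowly than $n^{-1/2}$, and with finite fourth moments of the predictor and of the kernel feature of the response. The original rate statements list only second moments, and we show by example that these do not suffice.

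*MSC 2010 subject classifications:* Primary 62G08; secondary 62G20, 62B05.

*Keywords and phrases:* Weak conditional expectation, functional central subspace, inverse regression, Tychonoff regularization.

## 1. Introduction

We give elementary proofs of the main results on functional sufficient dimension reduction (SDR) by weak conditional moments. The central result is unbiasedness: the weak conditional mean of the predictor, and the associated second-order operators, only contain directions that correspond to the central subspace. The other result is the convergence rate of the first-order estimator.

Linear SDR looks for a linear map $T$ into $\mathbb R^d$ such that the predictor $X$ and the response $Y$ satisfy

$$Y\perp\!\!\!\perp X\mid TX. \tag{1.1}$$

For vector-valued $X$, the classical methods use the first two moments of $X$ given $Y$. See Li [10], Cook and Weisberg [3], and Li and Wang [9]. Bura and Cook [1] replaced the conditional mean by a regression on finitely many functions of $Y$, and Ferré and Yao [5] allowed $X$ to take values in a Hilbert space.

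Li and Song [8] brought these two lines together by regressing $X$ and $X\otimes X$ on a reproducing kernel Hilbert space of functions of $Y$. This gives the Weak Inverse Regression Estimator (WIRE), the Weak Average Variance Estimator (WAVE), and Weak Directional Regression (WDR). Their Theorem 3, with its second-order companions Theorems 4 and 5, says that these methods are unbiased however small that space is. Their development passes through an explicit formula for $E(X\mid TX)$ as an oblique projection, and is supported by results on Moore–Penrose inverses and injectivity. Their Theorems 7 and 8 give rates for WIRE.

Our argument for unbiasedness can be summarized as follows. A scalar function of $X$ with zero conditional mean given $TX$ is orthogonal to every function of $Y$, so its regression on any space of such functions vanishes. The linearity and constant variance conditions supply exactly the scalar functions that are needed. There is no need to compute $E(X\mid TX)$ or $\operatorname{var}(X\mid TX)$, and the only property of the inverse operator that enters is that it maps zero to zero.

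The rates simplify in three ways. First, expanding the sample operator around the population regression gives an exact four-term identity, so the regularized inverse on the response side is never compared with its limit. Second, one scalar inequality controls both the bias and the sampling error on the predictor side, for both the inverse and the inverse square root. Third, the rate for the estimated directions is read off from the equation they satisfy.

Several ingredients come from earlier work. Testing against the orthogonal complement, as in (A.1) below, is the argument of Li [10] for sliced inverse regression. The complement is also the starting point of Liu, Zhang and Li [11] for vector predictors. Our part is to carry it to weak moments of both orders at once. Splitting a sample cross-covariance into a fitted part and a residual is standard in ridge regression, and is used for nonlinear SDR by Choi, Tang and Li [2]. Our Lemma 2 is a weighted form of the Hilbert–Schmidt Lipschitz estimate found in Kittaneh [7]. It takes the place of the perturbation bound for $3/2$ powers by which Fukumizu, Bach and Gretton [6] handle inverse square roots. Virta, Lee and Li [12] proved a counterpart of our intermediate bound (A.5) for an unsymmetrized nonlinear estimator. None of these results is assumed here.

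The proofs of [8] are in a supplement that was not available to us, so our comparisons refer to the development described in its main text.

Section 2 fixes notation. Section 3 states the unbiasedness theorem, and Section 4 states the rates. Section 5 treats the tuning constant and explains two corrections to the rate statements of [8]. The lemmas and all proofs are in the Appendix.

## 2. Weak conditional expectation

Let $X$ and $Y$ be random elements of separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Let $\kappa$ be a positive definite kernel on $\mathcal H_Y$ with reproducing kernel Hilbert space $\mathcal M$, and put $V=\kappa(\cdot,Y)$. We take $\mathcal M$ to be separable and $V$ to be measurable, as is the case when $\kappa$ is continuous. The following is in force throughout.

**Assumption 1.** $E\|X\|^2<\infty$, $E\kappa(Y,Y)<\infty$, and $EX=0$.

Centering is only a normalization: for general $X$, apply the results to $X-EX$.

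Write $(f\otimes g)h=\langle g,h\rangle f$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. We identify $\mathcal H_X\otimes\mathcal H_X$ with the Hilbert–Schmidt operators, so that $\langle f\otimes g,F\rangle_{\rm HS}=\langle f,Fg\rangle$. Let

$$\Sigma=E(X\otimes X),\qquad \Sigma_{XY}=E(X\otimes V),\qquad M=E(V\otimes V),$$

and let $\dagger$ denote the Moore–Penrose inverse.

**Definition 1** (Li and Song [8]). Let $U$ be a square-integrable random element of a Hilbert space $\mathcal H_U$. Its weak conditional expectation at $y$ is the element $E(U;Y=y)$ of $\mathcal H_U$ such that

$$\langle u,E(U;Y=y)\rangle=\big(M^\dagger E[\langle u,U\rangle V]\big)(y)\quad\text{for all }u\in\mathcal H_U. \tag{2.1}$$

It *exists* if $E[\langle u,U\rangle V]\in\operatorname{ran}(M)$ for all $u$ and, for each $y$, the right-hand side is a bounded functional of $u$.

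These are the range and Carleman conditions of [8] (Assumptions 2 and 5 there). We use two weak moments,

$$m(y)=E(X;Y=y),\qquad K(y)=E(\Sigma-X\otimes X;Y=y).$$

The function denoted $\lambda_{H_{YXX}}(y)$ in [8] is $E(\Sigma;Y=y)$. Since (2.1) is linear in $U$, we have $K(y)=\lambda_{H_{YXX}}(y)-E(X\otimes X;Y=y)$ whenever the two terms exist.

## 3. Unbiasedness of WIRE, WAVE, and WDR

Let $T:\mathcal H_X\to\mathbb R^d$ be a bounded linear operator satisfying (1.1), and let $\mathcal S=\operatorname{ran}(T^*)$. In particular, $\mathcal S$ may be the functional central subspace $\mathcal S_{Y|X}$, the smallest subspace of this form.

WIRE is based on $m(Y)$. WAVE and WDR are based, respectively, on the operators

$$W(y)=K(y)+m(y)\otimes m(y),$$

$$C(y,\tilde y)=K(y)+K(\tilde y)+m(y)\otimes m(\tilde y)+m(\tilde y)\otimes m(y).$$

In the notation of [8], $W(Y)=\lambda_{H_{YXX}}(Y)-\operatorname{var}(X;Y)$. We need the usual linearity and constant variance conditions. Both are preserved by centering.

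**Assumption 2.** $E(X\mid TX)=LTX$ for some linear operator $L:\operatorname{ran}(T)\to\mathcal H_X$.

**Assumption 3.** $\operatorname{var}(X\mid TX)$ is nonrandom.

The next theorem contains Theorems 3, 4, and 5 of [8].

**Theorem 1.** *Suppose that (1.1) and Assumptions 1 and 2 hold, and that $m$ exists.*

*(a) For every $y$, $m(y)\in\Sigma\mathcal S$.*

*(b) Suppose also that $E\|X\|^4<\infty$, that Assumption 3 holds, and that $K$ exists. Then, for all $y$ and $\tilde y$, the ranges of $W(y)$ and $C(y,\tilde y)$ lie in $\Sigma\mathcal S$. Moreover,*

$$C(y,\tilde y)=\Pi^*C(y,\tilde y)\,\Pi,\qquad\text{where }\ \Pi=T^*(T\Sigma T^*)^\dagger T\Sigma .$$

To see how this is used, take $\Sigma$ injective, as one may after restricting $\mathcal H_X$ to $\overline{\operatorname{ran}}(\Sigma)$. If $E[m(Y)\otimes m(Y)]h=\lambda\Sigma h$ with $\lambda>0$, then (a) gives $\Sigma h\in\Sigma\mathcal S$, and hence $h\in\mathcal S$.

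The proof does not use injectivity of $M$, minimality of $\mathcal S$, or the condition $\mathcal S\subseteq\overline{\operatorname{ran}}(\Sigma)$. It is also unchanged if $M^\dagger$ in (2.1) is replaced by $(M+\epsilon I)^{-1}$ for any $\epsilon>0$.

## 4. Consistency and convergence rates of WIRE

Let $E_n$ denote the average over $n$ independent copies of $(X,Y)$, and put

$$\hat\Sigma=E_n[(X-E_nX)\otimes(X-E_nX)],\quad \hat\Sigma_{XY}=E_n[(X-E_nX)\otimes V],\quad \hat M=E_n(V\otimes V).$$

For a tuning constant $\epsilon=\epsilon_n>0$ and a fixed $c>0$, let

$$A=\hat\Sigma+\epsilon I,\qquad B=\hat M+c\epsilon I.$$

The sample and population WIRE operators are

$$\hat\Lambda=A^{-1/2}\hat\Sigma_{XY}B^{-1}\hat\Sigma_{XY}^*A^{-1/2},\qquad \Lambda=\Sigma^{\dagger1/2}\Sigma_{XY}M^\dagger\Sigma_{XY}^*\Sigma^{\dagger1/2},$$

where $\Sigma^{\dagger1/2}=(\Sigma^{1/2})^\dagger$. We collect the conditions for this section in one assumption.

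**Assumption 4.**

1. $E\|X\|^4<\infty$ and $E[\kappa(Y,Y)^2]<\infty$.
2. $\Sigma_{XY}=\Sigma^2DM$ for a bounded operator $D:\mathcal M\to\mathcal H_X$.
3. $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$.

The rate theorems of [8] assume that

$$\Sigma_{XY}=\Sigma^{1+\beta}D_{XY}M^{1+\beta} \tag{4.1}$$

with $D_{XY}$ bounded and $\beta>1$. Any $\beta\ge1$ gives item 2, with $D=\Sigma^{\beta-1}D_{XY}M^\beta$. Item 1 is discussed in Section 5.

Under item 2, $\Lambda$ extends by continuity to the compact positive semidefinite operator

$$\Lambda=\Sigma^{3/2}G\,\Sigma^{3/2},\qquad G=DMD^*. \tag{4.2}$$

Let $(\lambda_i,f_i)$ and $(\hat\lambda_i,\hat f_i)$ be the eigenvalues and unit eigenfunctions of $\Lambda$ and $\hat\Lambda$, in decreasing order of the eigenvalues. Choose signs so that $\langle\hat f_i,f_i\rangle\ge0$. For $\lambda_i>0$, the WIRE direction and its estimate are

$$h_i=\Sigma^{\dagger1/2}f_i=\lambda_i^{-1}\Sigma G\Sigma^{3/2}f_i,\qquad \hat h_i=A^{-1/2}\hat f_i. \tag{4.3}$$

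Finally, let

$$r_n=n^{-1}\epsilon_n^{-2}+n^{-1/2}\epsilon_n^{-1/2}+\epsilon_n,\qquad s_n=n^{-1/2}\epsilon_n^{-1}+\epsilon_n .$$

By item 3, $r_n=O(s_n)$ and $s_n\to0$. The three parts of the next theorem correspond to Theorem 7, Corollary 2, and Theorem 8 of [8].

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold.*

*(a) $\|\hat\Lambda-\Lambda\|=O_P(r_n)$.*

*(b) If $\lambda_i>0$ has multiplicity 1, then $\hat\lambda_i-\lambda_i=O_P(r_n)$ and $\|\hat f_i-f_i\|=O_P(r_n)$.*

*(c) For such $i$, $\|\hat h_i-h_i\|=O_P(s_n)$ and $\langle\hat h_i,X\rangle-\langle h_i,X\rangle=O_P(s_n)$.*

## 5. The tuning constant and limits on the rates

Minimizing the two bounds gives the following.

**Corollary 1.** *Suppose that Assumption 1 and items 1 and 2 of Assumption 4 hold. The choice $\epsilon_n\asymp n^{-1/3}$ gives $\|\hat\Lambda-\Lambda\|=O_P(n^{-1/3})$. If $\lambda_i>0$ has multiplicity 1, the choice $\epsilon_n\asymp n^{-1/4}$ gives $\|\hat h_i-h_i\|=O_P(n^{-1/4})$.*

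Thus the same tuning serves every smoothness index $\beta\ge1$, with no separate cases.

Theorem 2 departs from the wording of [8] in two places, and in both the literal statement is false. The first concerns moments. Assumption 11 of [8] lists only the second moments in our Assumption 1. The next proposition shows that neither condition in item 1 of Assumption 4 can be dropped.

**Proposition 1.** *Let $Z$ be symmetric with $P(|Z|>t)=t^{-5/2}$ for $t\ge1$. Let $(X,Y)$ be either $(Z,\operatorname{sign}Z)$ or $(\operatorname{sign}Z,Z)$, with $\kappa(y,y')=yy'$ and $\epsilon_n=n^{-1/4}$. Then Assumption 1 holds, and (4.1) holds for every $\beta>0$. Although $r_n$ and $s_n$ are $O(n^{-1/4})$, the sequence $n^{1/5}(\hat\Lambda-\Lambda)$ has a nondegenerate limit distribution. For the first pair, so does $n^{1/5}(\hat h_1-h_1)$.*

The second concerns an exponent. We read the bound in Theorem 8 of [8] as

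$$n^{-1}\epsilon_n^{-5/2}+n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{\min(1,\beta-1)}. \tag{5.1}$$

This reading agrees with the lower limit $n^{-2/5}$ imposed there on $\epsilon_n$, and with the term $n^{-1/2+t}$ in Section 9 of that paper. Theorem 2(c) removes the first term of (5.1) and replaces the last by $\epsilon_n$.

In the version of [8] available to us, the first two terms are displayed with the factor $\epsilon_n^{-1/2}$ instead. The next proposition rules this out.

**Proposition 2.** *Let $\alpha>1$, let $Z_0,Z_1,\ldots$ be independent standard normal variables, and let $\{e_k\}$ be an orthonormal basis of $\mathcal H_X$. Put*

$$X=\sum_{k\ge1}k^{-\alpha/2}Z_ke_k,\qquad Y=Z_1+Z_0,\qquad \kappa(y,y')=yy'.$$

*Then all moments are finite and (4.1) holds for every $\beta>0$. There is $c_0>0$ such that, for any $\epsilon_n$ satisfying item 3 of Assumption 4,*

$$P\Big(\|\hat h_1-h_1\|\ge c_0\,n^{-1/2}\epsilon_n^{-(\alpha+1)/(2\alpha)}\Big)\to1 .$$

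Taking $\epsilon_n=n^{-1/3}$ and $\alpha$ close to 1 shows that the factor $\epsilon_n^{-1}$ in $s_n$ cannot be replaced by $\epsilon_n^{-a}$ for any $a<1$. Taking $\alpha<2$ likewise excludes the rate $n^{-2/7}$ at $\epsilon_n=n^{-2/7}$, which appears in Corollary 3 of the same version.

## Appendix: Proofs

### A.1. Unbiasedness

**Lemma 1.** *Suppose that (1.1) holds and that $E(U;Y=y)$ exists. If $\xi=\langle u,U\rangle$ is a function of $X$ with $E(\xi\mid TX)=0$, then $\langle u,E(U;Y=y)\rangle=0$ for every $y$.*

*Proof.* By (1.1), $E(\xi\mid Y,TX)=E(\xi\mid TX)=0$. Both $\xi$ and $V$ are square integrable, and $V$ is a function of $Y$. Hence $E(\xi V)=0$, and the right-hand side of (2.1) vanishes. ∎

**Proof of Theorem 1.** (a) Fix $f\perp\Sigma\mathcal S$ and put $\xi=\langle f,X\rangle$. By Assumption 2, $E(\xi\mid TX)=\langle s,X\rangle$ with $s=T^*L^*f\in\mathcal S$. Therefore

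$$E\big[E(\xi\mid TX)^2\big]=E\big[\xi\,E(\xi\mid TX)\big]=\langle f,\Sigma s\rangle=0. \tag{A.1}$$

So $E(\xi\mid TX)=0$, and Lemma 1 gives $\langle f,m(y)\rangle=0$. The space $\Sigma\mathcal S$ is finite dimensional and hence closed, so $m(y)\in\Sigma\mathcal S$.

(b) Keep $f$ and $\xi$, and let $g\in\mathcal H_X$. Since $E(\xi\mid TX)=0$,

$$E(\xi\langle g,X\rangle\mid TX)=\langle f,\operatorname{var}(X\mid TX)g\rangle .$$

By Assumption 3 this is constant, so it equals its mean $\langle f,\Sigma g\rangle$. Thus, for $U=\Sigma-X\otimes X$, the variable

$$\langle f\otimes g,U\rangle_{\rm HS}=\langle g\otimes f,U\rangle_{\rm HS}=\langle f,\Sigma g\rangle-\xi\langle g,X\rangle$$

has zero conditional mean given $TX$. Lemma 1 gives $\langle f,K(y)g\rangle=\langle g,K(y)f\rangle=0$.

Together with (a), this shows that $W(y)$, $C(y,\tilde y)$, and their adjoints vanish on $(\Sigma\mathcal S)^\perp=\ker(T\Sigma)$. Hence their ranges lie in $\Sigma\mathcal S$.

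Finally, $T\Sigma\Pi=T\Sigma$, because $\operatorname{ran}(T\Sigma)\subseteq\operatorname{ran}(T\Sigma^{1/2})=\operatorname{ran}(T\Sigma T^*)$. So $I-\Pi$ maps into $\ker(T\Sigma)$. This gives $C=C\Pi$ and $C^*=C^*\Pi$, and therefore $C=\Pi^*C\Pi$. ∎

### A.2. Convergence rates

Apart from the spectral theorem, the only tool we quote is Weyl's inequality: the $i$th largest eigenvalues of two compact positive semidefinite operators differ by at most the operator norm of their difference. For operators, $O_P$ refers to the operator norm.

**Lemma 2.** *For $0<p\le1$ and $\epsilon>0$,*

$$\|A^{-p}\Sigma^2-\Sigma^{2-p}\|\le\|\Sigma\|\,\epsilon^{-p}\|\hat\Sigma-\Sigma\|_{\rm HS}+\|\Sigma\|^{1-p}\epsilon .$$

*Proof.* Applying $|1-t^p|\le|1-t|$ to $t=a/b$ gives

$$b\,|a^{-p}-b^{-p}|\le a^{-p}|a-b|\qquad(a,b>0). \tag{A.2}$$

Let $A_0=\Sigma+\epsilon I$, and let $\{e_k\}$ be an orthonormal basis with $\Sigma e_k=\sigma_ke_k$. Take $b=\sigma_k+\epsilon$ in (A.2), and let $a$ range over the spectrum of $A$, where $a\ge\epsilon$. The spectral theorem for $A$ gives

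$$\|(A^{-p}-A_0^{-p})\Sigma e_k\|\le b\|(A^{-p}-b^{-p}I)e_k\|\le\epsilon^{-p}\|(A-bI)e_k\|=\epsilon^{-p}\|(\hat\Sigma-\Sigma)e_k\|.$$

Squaring and summing over $k$, we obtain $\|(A^{-p}-A_0^{-p})\Sigma\|_{\rm HS}\le\epsilon^{-p}\|\hat\Sigma-\Sigma\|_{\rm HS}$. Multiplying on the right by $\Sigma$ accounts for the first term of the bound.

The remaining operator $A_0^{-p}\Sigma^2-\Sigma^{2-p}$ is diagonal. Its $k$th entry is zero if $\sigma_k=0$. Otherwise, (A.2) with $a=\sigma_k$ and $b=\sigma_k+\epsilon$ bounds that entry in absolute value by $\sigma_k^{1-p}\epsilon$. ∎

**Proof of Theorem 2.** Any square-integrable random element $U$ of a Hilbert space satisfies $E\|E_nU-EU\|^2\le E\|U\|^2/n$. By item 1 of Assumption 4, this applies to $X$, $V$, $X\otimes X$, $X\otimes V$, and $V\otimes V$. Hence $\hat\Sigma-\Sigma$, $\hat\Sigma_{XY}-\Sigma_{XY}$, and $\hat M-M$ are $O_P(n^{-1/2})$ in Hilbert–Schmidt norm. By Lemma 2,

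$$A^{-1/2}\Sigma^2=\Sigma^{3/2}+O_P(r_n),\qquad A^{-1}\Sigma^2=\Sigma+O_P(s_n). \tag{A.3}$$

By item 2, the residual $\Delta=\hat\Sigma_{XY}-\Sigma^2D\hat M$ satisfies

$$\Delta=(\hat\Sigma_{XY}-\Sigma_{XY})-\Sigma^2D(\hat M-M)=O_P(n^{-1/2}).$$

Let $J=\hat MB^{-1}$, which is self-adjoint with $\|J\|\le1$. Substituting $\hat\Sigma_{XY}=\Sigma^2D\hat M+\Delta$ into $\hat\Gamma=\hat\Sigma_{XY}B^{-1}\hat\Sigma_{XY}^*$ gives

$$\hat\Gamma=\Sigma^2\hat G\Sigma^2+\Sigma^2DJ\Delta^*+\Delta JD^*\Sigma^2+\Delta B^{-1}\Delta^*. \tag{A.4}$$

Here $\hat G=DJ\hat MD^*=D(\hat M-c\epsilon J)D^*=G+O_P(\epsilon)$. Below we use $\|A^{-p}\|\le\epsilon^{-p}$ and $\|B^{-1}\|\le(c\epsilon)^{-1}$.

(a) Multiply (A.4) on both sides by $A^{-1/2}$ and use (A.3). The first term becomes $\Lambda+O_P(r_n)$, by (4.2). Each middle term becomes $O_P(n^{-1/2}\epsilon^{-1/2})$. The last becomes $O_P(n^{-1}\epsilon^{-2})$. This proves (a).

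(b) Drop the index $i$. Weyl's inequality gives $|\hat\lambda-\lambda|\le\|\hat\Lambda-\Lambda\|$. For the eigenfunction we use the usual gap argument. Let $\gamma>0$ be the distance from $\lambda$ to the set consisting of $0$ and the other eigenvalues of $\Lambda$, and let $t=\langle\hat f,f\rangle\in[0,1]$. Then

$$\gamma\sqrt{1-t^2}\le\|(\Lambda-\lambda I)\hat f\|=\|(\Lambda-\hat\Lambda)\hat f+(\hat\lambda-\lambda)\hat f\|\le2\|\hat\Lambda-\Lambda\|.$$

Since $\|\hat f-f\|^2=2(1-t)\le2(1-t^2)$, part (b) follows from (a).

(c) Multiply (A.4) on the left by $A^{-1}$. By (A.3), the first term becomes $\Sigma G\Sigma^2+O_P(s_n)$. The other three become $O_P(n^{-1/2})$, $O_P(n^{-1/2}\epsilon^{-1})$, and $O_P(n^{-1}\epsilon^{-2})$. Thus

$$A^{-1}\hat\Gamma=\Sigma G\Sigma^2+O_P(s_n). \tag{A.5}$$

The equation $\hat\Lambda\hat f=\hat\lambda\hat f$ implies $A^{-1}\hat\Gamma\hat h=\hat\lambda\hat h$. Combining this with (4.3),

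$$\lambda(\hat h-h)=(\lambda-\hat\lambda)\hat h+(A^{-1}\hat\Gamma-\Sigma G\Sigma^2)\hat h+\Sigma G\,(\Sigma^2A^{-1/2}\hat f-\Sigma^{3/2}f).$$

By (b), (A.5), and the adjoint of the first relation in (A.3),

$$\|\hat h-h\|\le O_P(s_n)\,(1+\|\hat h\|)\le O_P(s_n)\,(1+\|h\|+\|\hat h-h\|).$$

Since $s_n\to0$, the coefficient of $\|\hat h-h\|$ on the right is below $1/2$ with probability tending to one. Hence $\|\hat h-h\|=O_P(s_n)$. The last assertion follows from $|\langle\hat h-h,X\rangle|\le\|\hat h-h\|\,\|X\|$. ∎

### A.3. The two examples

These are not used in the proofs of Theorems 1 and 2. In both examples $\mathcal M$ is identified with $\mathbb R$, and $V$ with $Y$.

**Proof of Proposition 1.** We have $EZ^2=5$. The operators $\Sigma$, $M$, and $\Sigma_{XY}=E|Z|$ are positive numbers, so (4.1) holds for every $\beta$.

For either pair, $\hat\Sigma_{XY}=E|Z|+O_P(n^{-1/2})$. One of $A$ and $B$ equals $1+O_P(n^{-1/4})$, and the other equals $E_nZ^2+O_P(n^{-1/4})$. Hence

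$$\hat\Lambda=\frac{(E|Z|)^2}{E_nZ^2}+O_P(n^{-1/4}),\qquad \Lambda=\frac{(E|Z|)^2}{5}.$$

For the first pair we also have $\hat h_1=(E_nZ^2)^{-1/2}+O_P(n^{-1/4})$ and $h_1=5^{-1/2}$.

Now $P(Z^2>t)=t^{-5/4}$ for $t\ge1$. By the stable limit theorem (Feller [4], Section XVII.5), $n^{1/5}(E_nZ^2-5)$ converges in distribution to a nondegenerate stable law of index $5/4$. The delta method gives both conclusions. ∎

**Proof of Proposition 2.** Here $M=2$ and $\Sigma_{XY}=e_1=\Sigma e_1$. So (4.1) holds for every $\beta$, $\Lambda=\tfrac12e_1\otimes e_1$, and $h_1=e_1$.

Put $u=A^{-1/2}\hat\Sigma_{XY}$ and $b=A^{-1}\hat\Sigma_{XY}$. Then $\hat\Lambda=B^{-1}u\otimes u$, so $\hat h_1=\pm b/\|u\|$. By Theorem 2(b), $\|u\|^2=\hat\lambda_1B\to1$ in probability.

Condition on $X_1,\ldots,X_n$ in the event $\|\hat\Sigma-\Sigma\|\le\epsilon$, whose probability tends to one. Then $b$ is Gaussian with variance operator $n^{-1}\hat\Sigma A^{-2}$.

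Let $q+1$ be the number of indices $k$ with $k^{-\alpha}\in[2\epsilon,3\epsilon]$, so that $q\asymp\epsilon^{-1/\alpha}$. By Weyl's inequality, $\hat\Sigma$ has at least $q+1$ eigenvalues in $[\epsilon,4\epsilon]$. The span of their eigenfunctions contains a $q$-dimensional subspace orthogonal to $e_1$. Let $Q$ be the orthogonal projection onto that subspace.

On this subspace, the variance operator of $Qb$ is at least $(25n\epsilon)^{-1}I$. In its eigenbasis, the coordinates of $Qb$ are independent normal variables. Shifting a centered normal variable makes its square stochastically larger. Therefore $\|Qb\|^2$ is stochastically at least $(25n\epsilon)^{-1}\chi_q^2$.

Since $\|\hat h_1-h_1\|\ge\|Qb\|/\|u\|$ and $\chi_q^2/q\to1$ in probability, the claim follows. ∎
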